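# Noise-induced Filter Pruning in Normalized Networks Trained with Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Frank-Wolfe (SFW) over the group-$k$-support norm ball yields networks whose filters can be pruned without retraining. Under Batch Normalization, however, this ball excludes no function, and its stationary points are the same for every $k$ up to scaling. We ask where the sparsity comes from and what $k$ counts. We first prove a pathwise law for the filter norms, valid for any filter-wise scale-invariant network and any learning rate rule. It shows that the oracle does not starve weak filters, but updates them rarely and by large angles. We then derive the resulting implicit bias in a quadratic model with isotropic gradient noise, for small steps and large filters. The normalization gains feel a logarithmic penalty below an explicit threshold determined by $k$. When all filters detect the same feature, SFW leaves a dense global minimizer and switches filters off one at a time until exactly $k$ remain.

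## 1 Introduction

Compression-aware training seeks a single dense model that tolerates pruning at many rates. Zimmer, Spiegel and Pokutta (2022) obtain such models by running SFW over the group-$k$-support norm ball of each convolutional layer. Every step shrinks all filters and adds a gradient term to the $k$ filters with the largest gradients. They attribute the robustness to pruning to the decay of the filters that are passed over.

Their networks use Batch Normalization, which makes this explanation incomplete. The loss ignores the length of a normalized filter, so shrinking a filter does not make it less important. Shrinking also enlarges its gradient, so a filter that has been passed over moves up in the oracle's ranking. The feasible region does not help either, since every network can be scaled into it without changing its function.

We identify a different mechanism. The competition for the oracle forces weak filters to take rare and large angular steps. The loss caused by these steps does not vanish with the filter's gain, and this pushes redundant gains to zero in finite time.

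**Contributions.** Our results are the following.

1. We give an explicit profile for the filter norms and bound the distance of the last iterate from it (Theorem 3.2). The bound assumes neither smoothness nor a noise model, and it covers gradient rescaling of the learning rate.
2. For a normalized layer with quadratic loss and constant learning rate, we prove that the gains follow an explicit singular flow along the minimizers (Theorem 4.1). The approximation remains valid after gains reach zero, although the algorithm contains no thresholding.
3. If the filters are copies of $m$ features, the flow reduces their number to at most $k+m-1$ in finite time. For $m=1$, exactly the $k$ initially strongest filters survive, and pruning by filter norm finds them (Corollary 4.2).

**Related Work.** Pokutta et al. (2020) and Lu et al. (2022) use SFW for unstructured sparsity. The guarantee of Zimmer et al. (2022) concerns stationarity, as do the Frank-Wolfe interpretations of more recent optimizers (Pethick et al., 2025; Sfyraki & Wang, 2025). The closest sparsity result we know is due to Assalouh et al. (2026). For a budgeted variant of Muon, they show that minimum-cost linear factorizations have minimal width when the budget is small. They do not claim that training reaches these factorizations. Our results concern the iterates.

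Equilibrium norms of scale-invariant weights have been studied by van Laarhoven (2017), Chiley et al. (2019), Wan et al. (2021) and Kosson et al. (2024). For SGD they obey a square-root law, which is the case $k=n$ of our profile. For $k<n$ the filters compete, and the recursion resembles proportional-fair scheduling (Kushner & Whiting, 2004). Our use of monotonicity and a logarithmic potential is inspired by that literature.

Noise-induced drift along minimizers was analyzed by Blanc et al. (2020) and Li, Wang and Arora (2022). It was extended to normalized networks by Li, Wang and Yu (2022) and to adaptive methods by Li, Wen and Lyu (2025). We share their separation of time scales. Their smoothness assumptions exclude a top-$k$ oracle, and our limiting force is unbounded. Chen et al. (2023) give local conditions under which SGD noise attracts iterates to sparse subnetworks. To our knowledge, no earlier result derives the number of surviving filters from the dynamics of a Frank-Wolfe method.

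**Outline.** Section 2 fixes the algorithm. Section 3 treats the filter norms and Section 4 the gains. Section 5 discusses the scope of the results, and the appendix contains the proofs.

## 2 Preliminaries

Norms are Euclidean unless indicated, and $\circ$ is the entrywise product. For a vector $p$ and an index set $J$, let $p(J)=\sum_{i\in J}p_i$.

**SFW over the group-$k$-support norm ball.** Consider a layer with non-zero filters $w=(w_1,\dots,w_n)$, and let $1\le k\le n$. The ball of radius $\tau$ is the convex hull of the vectors of norm at most $\tau$ with at most $k$ non-zero filters (Rao et al., 2017). Let $g$ be the batch gradient and $H$ the indices of the $k$ largest $\|g_i\|$, with ties broken arbitrarily. One step of SFW is
$$w^+=(1-\eta_t)w-\eta_t\tau\,g_H/\|g_H\|,\qquad 0<\eta_t<1. \tag{1}$$
The other parameters of the network may be updated in any way.

**Scale invariance.** We assume that every batch loss is unchanged when one filter is multiplied by a positive number. This holds under weight normalization, and under Batch Normalization with zero stabilizing constant. Then $\langle g_i,w_i\rangle=0$, and the *sensitivity* $a_i=\|w_i\|\|g_i\|$ does not depend on the filter lengths. In particular, the Frank-Wolfe gap vanishes exactly when the gradient does, whatever the value of $k$.

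Let $p_i=\|w_i\|^2/\|w\|^2$ be the *share* of filter $i$. By Pythagoras' theorem, $\|w^+\|^2=(1-\eta_t)^2\|w\|^2+\eta_t^2\tau^2$ and
$$p^+=(1-\kappa_t)p+\kappa_tq,\qquad \kappa_t=\frac{\eta_t^2\tau^2}{\|w^+\|^2},\qquad q_i=\frac{\mathbf 1_{i\in H}\,a_i^2/p_i}{\sum_{j\in H}a_j^2/p_j}. \tag{2}$$

## 3 Methodology: Tracking the Filter Norms

### 3.1 The equilibrium profile

Let $\mathcal A_k$ be the set of non-negative vectors with at least $k$ non-zero entries. For $a\in\mathcal A_k$ with sorted entries $a_{(1)}\ge\dots\ge a_{(n)}$, define the threshold
$$c(a)=\min_{0\le j<k}\Big(\frac1{k-j}\sum_{i>j}a_{(i)}^2\Big)^{1/2},$$
and put
$$\hat a_i=\max(a_i,c),\qquad f_i=\frac{a_i^2}{\hat a_i^2},\qquad Z=\sum_if_i\hat a_i,\qquad P_i(a)=\frac{f_i\hat a_i}{Z}.$$
The continuous function $r\mapsto\sum_i\min(1,a_i^2/r^2)=\min_j\big(j+r^{-2}\sum_{i>j}a_{(i)}^2\big)$ is at least $k$ exactly when $r\le c$. Hence
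$$\sum_if_i=k,\qquad c\ge a_{(k)},\qquad Z=kc+\sum_i(\hat a_i-c). \tag{3}$$
Thus fewer than $k$ entries exceed $c$, and $Z$ is the sum of the $k$ largest $\hat a_i$. The *profile* $P$ is locally Lipschitz on $\mathcal A_k$ and invariant under scaling of $a$.

The oracle always favors the filters whose share is low relative to this profile.

**Lemma 3.1.** *Let $a\in\mathcal A_k$, let $q$ be as in (2), and put $z_i=P_i(a)/p_i$. For every $r>0$, the set $J=\{i:z_i>r\}$ satisfies $q(J)\ge P(J)$.*

### 3.2 A pathwise law

**Theorem 3.2 (Filter norms).** *Consider any $T$ steps of (1) with sensitivity vectors $a_t\in\mathcal A_k$. Let $\bar a\in\mathcal A_k$ and $\mu\in(0,1]$ be arbitrary, and put*
$$K=1+\log\tfrac1\mu,\quad \Gamma_t=\|P(a_t)-P(\bar a)\|_1,\quad \omega=\prod_{t<T}(1-\kappa_t),\quad \omega_t=\kappa_t\prod_{t<t'<T}(1-\kappa_{t'}).$$
*Then*
$$\|p_T-P(\bar a)\|_1^2\le 2K\omega+14nK^2\mu+\sum_{t<T}\omega_t\Big(\frac{6\Gamma_t}{\mu}+\frac{4\kappa_t}{\mu^2}\Big).$$

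The weights $\omega$ and $\omega_t$ sum to one. For small $\kappa_t$, the shares are therefore close to the profile whenever the relative sensitivities have recently been nearly constant on average. The statement is deterministic, so $\eta_t$ may depend on the batch.

Suppose, for example, that $\eta_t=\eta$ and every $a_t$ is a multiple of one positive vector $a$. Then $\kappa_t\to\eta(2-\eta)$. Taking $\mu=\eta^{1/3}$ bounds the long-run error by $O(\sqrt n\,\eta^{1/6}\log(1/\eta))$. As $\eta\to0$, the filter norms become proportional to $\min(a_i,\sqrt{ca_i})$.

In this limit a selected filter receives $q_i=\hat a_i/Z$. The time averages of $q_i$ and $p_i$ agree, so filter $i$ is selected with frequency $f_i>0$. No filter is starved, and sparsity has to come from a change in the sensitivities themselves.

## 4 Results on Pruning

### 4.1 A layer with redundant filters

Let $w_i\in\mathbb R^{1+d}$, let $e$ be the first unit vector, and write $u_i=w_i/\|w_i\|=(\alpha_i,y_i)$. Filter $i$ has a gain $\gamma_i\in\mathbb R$ and an effective weight $\beta_i=\gamma_iu_i$. The loss is
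$$L=\tfrac12\|A(\gamma\circ\alpha)-b\|^2+\tfrac12\sum_i\gamma_i^2\,y_i^\top M_iy_i .$$
Here $A\in\mathbb R^{m\times n}$ is arbitrary, and the $M_i$ are symmetric with spectra in a fixed interval $[1/\lambda,\lambda]$.

For $M_i=\mathrm{Id}$ and unit columns $A_i$, this is the squared loss of a linear layer normalized by population statistics. Filter $i$ sees one feature $\langle A_i,z\rangle$ of a standard Gaussian $z$, together with $d$ independent nuisance inputs. The target is $\langle b,z\rangle$.

The batch loss is $L+\langle\xi_t,\beta\rangle$, with independent standard Gaussian vectors $\xi_t$. The filters follow (1) with constant rate $\eta$. The gains follow SGD without any penalty, at rate $\rho=\eta^\nu$ for a fixed $\nu>1$.

Training starts at a dense global minimizer. That is, $\gamma_0$ is positive, $A\gamma_0=b$, and the filters are fixed positive multiples of $e$ inside the ball.

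### 4.2 The implicit bias of the oracle

For $I\subseteq\{1,\dots,n\}$, let $\Pi_I$ be the orthogonal projection onto $\{x:Ax=0,\ \operatorname{supp}x\subseteq I\}$. It ignores the coordinates outside $I$. A *path* is a continuous map $x:[0,T]\to\mathcal A_k$ with $x(0)=\gamma_0$ whose support never grows, and which solves
$$\dot x=-\Pi_IF(x),\qquad F_i(x)=\max\Big(1,\frac{c(x)}{x_i}\Big)\quad(i\in I), \tag{4}$$
on each interval of constant support $I$. A path always exists for small $T$.

**Theorem 4.1 (Limit flow).** *Let $x$ be a path on $[0,T]$, let $\varepsilon>0$, and put $\theta=\rho\sqrt{\eta d/2}$. There is $d_0$ such that, for each $d\ge d_0$, the following holds with probability tending to one as $\eta\to0$. For all $t\le T/\theta$,*
$$\|\gamma_t-x(\theta t)\|\le\varepsilon,\qquad \max_i\|\beta_{t,i}-x_i(\theta t)\,e\|\le\varepsilon. \tag{5}$$
*Moreover, $\|p_t-P(x(\theta t))\|_1\le\varepsilon$ whenever $\varepsilon\le\theta t\le T$.*

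The force is $F_i=f_i^{-1/2}$, for the following reason. A filter selected with frequency $f_i$ turns by about $\sqrt{2\eta/f_i}$ each time. Its average nuisance loss is proportional to its gain times this angle, and hence to $\max(\gamma_i,c)$. The gradient of that loss with respect to the gain is twice the loss divided by $\gamma_i$, which gives (4).

Above the threshold, the force is that of an $L_1$ penalty. Below it, the force is that of the log-sum penalty of Candès et al. (2008). As long as $\|x\|_\infty^2\le\|x\|^2/k$, which always holds for $k=1$, equation (4) is a time-changed gradient flow of $\sum_{i\in I}\log x_i$ along the minimizers.

### 4.3 Counting the surviving filters

**Corollary 4.2 (Exactly $k$ filters survive).** *Suppose that every column of $A$ is a standard basis vector of $\mathbb R^m$, and that filters with equal columns have distinct initial gains.*

1. *There is a path that reaches a point with at most $k+m-1$ non-zero entries in finite time.*
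2. *If $m=1$, the path exists for all times. Its entries vanish one by one, smallest first, until exactly $k$ remain at a finite time $T_*$. It is constant afterwards.*
3. *Let $m=1$, $T>T_*$ and $\varepsilon>0$. For each sufficiently large $d$, the following holds at step $\lfloor T/\theta\rfloor$ with probability tending to one. The $k$ filters of largest norm are those with the largest initial gains, and deleting any set of other filters leaves a loss of at most $\varepsilon$.*

For the Euclidean ball, $k=n$, the same path is constant. Deleting a set $J$ of filters then costs $\frac12\gamma_0(J)^2$ in the limit when $m=1$. The two runs have the same loss, noise and starting point, so the difference is due to the oracle alone.

## 5 Discussion and Outlook

On normalized layers, the group-$k$-support ball acts through the dynamics. Its oracle sets a floor on the noise that each filter pays for, and redundant filters are switched off to avoid this cost. In our model, this turns the sparsity $k$ of the updates into the width of the trained layer.

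The two theorems differ in scope. Theorem 3.2 applies to arbitrary filter-wise normalized networks and learning rates, without momentum. Theorem 4.1 also assumes a quadratic loss, isotropic noise, a constant learning rate, and slow gains without weight decay. It is an iterated limit with no useful rate. We have run no experiments, so we do not claim that this mechanism accounts for all of the robustness seen in practice. Extending Theorem 4.1 to gradient rescaling and momentum remains open.

## A Appendix

### A.1 Proofs for the filter norms

**Proof of Lemma 3.1.** The scores $\sigma_i=\hat a_iz_i$ are proportional to $a_i^2/p_i$. It suffices to show
$$\sum_{i\in H\cap J}\sigma_i\ge r\sum_{i\in J}f_i\hat a_i,\qquad \sum_{i\in H\setminus J}\sigma_i\le r\sum_{i\notin J}f_i\hat a_i,$$
since these give $q(J)P(J^c)\ge q(J^c)P(J)$.

Suppose $J\subseteq H$. The first inequality holds because $f_i\le1$. By (3), $|H\setminus J|=k-|J|\le f(J^c)$. Since $f_i=1$ whenever $\hat a_i>c$,
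$$\sum_{i\in H\setminus J}\hat a_i\le cf(J^c)+\sum_{i\notin J}(\hat a_i-c)=\sum_{i\notin J}f_i\hat a_i .$$
This gives the second inequality.

Otherwise some member of $J$, whose score exceeds $rc$, is not selected. Every $i\in H\setminus J$ then has $r\hat a_i\ge\sigma_i>rc$, so $f_i=1$. This gives the second inequality, and also $|H\cap J|\ge k-f(J^c)=f(J)$. As $H\cap J$ carries the largest scores in $J$, their sum is at least $\sum_{i\in J}f_i\sigma_i$. This gives the first inequality. ∎

**Proof of Theorem 3.2.** Write $\bar P=P(\bar a)$ and define
$$\Phi(p)=\sum_i\bar P_i\log\frac{\bar P_i}{p_i+\mu}+K\mu\sum_i\log\frac{1+\mu}{p_i+\mu}.$$
On the simplex, the first term is at most $K$ and the second lies in $[0,nK^2\mu]$. We have $-\partial_i\Phi=(\bar P_i+K\mu)/(p_i+\mu)$, so $-\langle\nabla\Phi,p\rangle\le1+nK\mu$.

Fix a step and let $P=P(a_t)$. Integrating Lemma 3.1 over $r\in(0,K)$ gives $\sum_iq_i\min(z_i,K)\ge\sum_iP_i\min(z_i,K)$. Since $(P_i+K\mu)/(p_i+\mu)\ge\min(z_i,K)$, we obtain
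$$\begin{aligned}-\langle\nabla\Phi,q\rangle&\ge\sum_iP_i\min\Big(\frac{P_i}{p_i+\mu},K\Big)-\frac{\Gamma_t}\mu\\&\ge\sum_i\bar P_i\min\Big(\frac{\bar P_i}{p_i+\mu},K\Big)-\frac{3\Gamma_t}\mu\ \ge\ 1+\Phi(p)-nK^2\mu-\frac{3\Gamma_t}\mu .\end{aligned}$$
The second inequality holds because each summand is $2/\mu$-Lipschitz in $P_i$. The third uses $\min(r,K)\ge1+\log r$ for $0<r\le1/\mu$.

As $K\mu\le1$, the Hessian of $\Phi$ is at most $2/\mu^2$. Together with $\|q-p\|^2\le2$, this yields
$$\Phi(p_{t+1})\le(1-\kappa_t)\Phi(p_t)+\kappa_t\Big(2nK^2\mu+\frac{3\Gamma_t}\mu+\frac{2\kappa_t}{\mu^2}\Big).$$

Finally, the probability vector $(p+\mu\mathbf 1)/(1+n\mu)$ is within $2n\mu$ of $p$ in $\ell_1$. Pinsker's inequality therefore gives $\|p-\bar P\|_1^2\le2\Phi(p)+10n\mu$. Unrolling the recursion proves the claim. ∎

### A.2 Convergence of SFW to the limit flow

#### A.2.1 Setting

Put
$$h=\sqrt{2\eta},\qquad\Lambda=\log(1/\eta),\qquad t_0=\lceil\Lambda^2/\eta\rceil,\qquad N=\lfloor T/\theta\rfloor,$$
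so that $\theta=\rho h\sqrt d/2$. The recursion for $\|w\|^2$ is deterministic, with limit $\eta\tau^2/(2-\eta)$. For small $\eta$ it gives $\kappa_t\le h^2$ for all $t$, and $\kappa_t=(1+o(1))h^2$ for $t\ge t_0$. Define
$$S_i=\|y_i\|^2,\qquad Q_i=y_i^\top M_iy_i,\qquad R=A^\top(A(\gamma\circ\alpha)-b).$$

Fix $\delta\in(0,1)$ and a set $I$ with $|I|\ge k$. Let $\zeta$ be the minimum of $N$ and the first time at which one of the bounds
$$\min_{i\in I}\gamma_i\ge\delta,\qquad\|\gamma\|\le1/\delta,\qquad\|R\|_\infty\le\delta/(4\lambda) \tag{6}$$
fails. All lemmas below concern the process stopped at $\zeta$. Unless stated otherwise, $c,\hat a,f,Z,P,F$ are evaluated at $|\gamma|$. By (3), $c\ge\delta$.

**Conventions.** Constants $C$ may depend on the fixed data and on $\delta$, but not on $d$, $\eta$ or the tolerances chosen later. Constants $C_d$ may depend on everything except $\eta$. The notation $o(1)$ and "w.h.p." refer to $\eta\to0$ with $d$ fixed. We write $\mathbb E$ for expectation given the past and $\Delta$ for a one-step increment. Once an adapted bound has been shown to hold w.h.p., we also stop at its first failure.

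The horizon $N$ is polynomial in $1/\eta$. Azuma's inequality and a union bound thus give the following.

**(Az)** *For an adapted sequence bounded by one, w.h.p. its sum over every interval of $l$ steps in $[0,N]$ is within $\Lambda\sqrt l$ of the sum of its conditional means.*

**The gains.** With $\xi_i^\parallel=\langle\xi_i,u_i\rangle$,
$$\Delta\gamma=-\rho\,(\alpha\circ R+\gamma\circ Q+\xi^\parallel). \tag{7}$$
W.h.p. all $|\xi_i^\parallel|\le\Lambda$, so $\|\Delta\gamma\|\le C\rho\Lambda=o(h^2)$. We also have $\rho^2\Lambda^2N=o(1)$.

**The directions.** Let $Y_i$ be the projection of $\nabla_{\beta_i}L+\xi_i$ onto $u_i^\perp$. Put $X_i=\|Y_i\|$ and $\hat Y_i=Y_i/X_i$. Then $g_i=\gamma_iY_i/\|w_i\|$, and the sensitivity is $|\gamma_i|X_i$. Given the past, the $Y_i$ are independent $d$-dimensional Gaussians with identity covariance. Their means $\bar Y_i$ satisfy
$$\|\bar Y_i\|\le C\sqrt{S_i},\qquad\langle\bar Y_i,e\rangle=R_iS_i-\alpha_i\gamma_iQ_i .$$
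Dropping the filter index, the step (1) reads
$$u^+=\frac{u-\varphi\operatorname{sgn}(\gamma)\hat Y}{\sqrt{1+\varphi^2}},\qquad\varphi^2=\frac{\kappa_tq}{(1-\kappa_t)p}.$$
Since $S=1-\alpha^2$, it follows that
$$\Delta S=\frac{\varphi^2(1-S-\langle\hat Y,e\rangle^2)+2\varphi\alpha\operatorname{sgn}(\gamma)\langle\hat Y,e\rangle}{1+\varphi^2},\qquad|\langle\hat Y,e\rangle|\le\sqrt S. \tag{8}$$

Let $\Theta$ be one coordinate of a uniform unit vector in $\mathbb R^d$. Given $X$, the direction $\hat Y$ has a von Mises-Fisher law with mean $\psi(X\|\bar Y\|)X\bar Y/d$, where
$$\psi(r)=\frac{d\,\mathbb E[\Theta e^{r\Theta}]}{r\,\mathbb E[e^{r\Theta}]}.$$
The function $\psi$ is continuous with $\psi(0)=1$. Comparing power series gives $0<\psi\le1$, and $r\psi(r)$ is increasing by log-convexity. The oracle sees only the lengths $X_1,\dots,X_n$. Hence
$$\mathbb E\Delta S=\mathbb E\left[\frac{\varphi^2(1-O(S))-2\varphi X\psi\,\big(\alpha^2|\gamma|Q-\alpha\operatorname{sgn}(\gamma)RS\big)/d}{1+\varphi^2}\right]. \tag{9}$$

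#### A.2.2 A priori bounds

**Lemma A.1.** *Let $\varepsilon\in(0,1)$ and let $d$ be large enough. W.h.p.:*

1. *$p_i\ge1/C$ for $i\in I$ at all times;*
2. *$\|p-P\|_1\le\varepsilon$ for $t\ge2t_0$;*
3. *$p_j\ge(1-\varepsilon)P_j-h^{3/2}$ for all $j$ and $t\ge3t_0$.*

*Proof.* Apply Theorem 3.2 to the last $\min(t,2t_0)$ steps, with $\bar a=|\gamma_t|$. The gains move by $o(1)$ in this window. At each step, the conditional mean of $\|P(|\gamma|\circ X)-P(|\gamma|)\|_1$ tends to zero uniformly as $d\to\infty$, because $X_i/\sqrt d\to1$ in probability. The weights are deterministic, at most $h^2$, and sum to at most one. By Azuma's inequality, the weighted sums concentrate simultaneously for all $t$.

Choosing first $\mu$ and then $d$, we get
$$\|p_t-P\|_1^2\le2K\omega+\varepsilon^2/2 .$$
For $t\ge2t_0$ we have $\omega=o(1)$, which proves claim 2.

For claim 1, use this bound with a fixed accuracy much smaller than the uniform lower bound on $P_i$, $i\in I$. Either it gives $p_i\ge P_i/2$, or $\omega\ge1/C$. In the latter case the window starts at time zero, and $p_{t,i}\ge\omega p_{0,i}$.

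For claim 3, let $\varepsilon_1=\delta^2/(16n^2k)$ and set
$$\ell_j=(1-\varepsilon)\min(P_j,\varepsilon_1),\qquad J=\{j:p_j<\ell_j\},\qquad D=\sum_j(\ell_j+h^2-p_j)_+ .$$
By claim 2 with accuracy $\varepsilon\varepsilon_1$, for $t\ge2t_0$ we have $J=\{j:p_j<(1-\varepsilon)P_j\}$, and all members of $J$ have $P_j<\varepsilon_1$. Equation (2) gives
$$\Delta D\le-\kappa_tq(J)+2n\varepsilon_1h^2+o(h^2).$$

If $D>nh^2$, then $J$ is non-empty and contains an index $j$ maximizing $P_j/p_j$. By the central limit theorem, for large $d$ the length $X_j$ is the largest with probability at least $1/(2n)$. On that event, filter $j$ beats every filter with gain at most $c$ in absolute value. It is therefore selected, and $q_j\ge c/(k\max_l\hat a_l)\ge\delta^2/k$. Thus $\mathbb Eq(J)\ge\delta^2/(2nk)$.

By (Az), over any $l$ consecutive steps with $D>nh^2$, the change in $D$ is at most $h^2(\Lambda\sqrt l-l/C)$. Since $D\le n$, such a stretch cannot last $t_0$ steps. Hence $D\le Ch^2\Lambda^2\le h^{3/2}$ for $t\ge3t_0$. ∎

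**Lemma A.2.** *For large $d$, w.h.p. $S_i\le h\Lambda^2$ and $\alpha_i>0$ for all $i\in I$ at all times.*

*Proof.* Fix $i\in I$ and stop when $S$ first exceeds $h\Lambda^2$. We have $\varphi\le Ch$, so $\alpha$ stays positive, and (8) gives $|\Delta S|=o(h)$. By (6), $\alpha^2\gamma Q-\alpha RS\ge\delta S/(2\lambda)$.

With the other lengths fixed, both $\varphi$ and $X\psi$ are non-decreasing in $X$. Chebyshev's association inequality gives $\mathbb E[\varphi X\psi]\ge\mathbb E[\varphi]/C_d$. From (8) and (9),
$$\mathbb E\Delta S\le\mathbb E[\varphi]\,(Ch-S/C_d),\qquad\mathbb E(\Delta S)^2\le C\,\mathbb E[\varphi]\,h(S+h^2).$$
Let $W=\exp(S/(C'h))$, with $C'$ large in terms of these constants. Using $e^r\le1+r+r^2$ for $|r|\le1$, the drift of $W$ is non-positive once $S/h$ exceeds a constant depending on $d$. So $\mathbb E\Delta W\le C_d$ at every step. The probability of stopping is at most $(1+C_dN)e^{-\Lambda^2/C'}=o(1)$. ∎

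#### A.2.3 Averaging the angles

Divide the times after $3t_0$ into blocks of $B=\lceil h^{-5/4}\rceil$ steps, and write $[\,\cdot\,]_B$ for a block average. Within a block, $p$ and $\gamma$ change by $O(h^{3/4})$. Given $\iota>0$, call a time *regular* if every filter $l$ satisfies $p_l\ge2\sqrt h$ or $\gamma_l^2\le\iota p_l$.

**Lemma A.3.** *Fix $\delta_1\in(0,\delta]$ and $\varepsilon>0$. For large $d$ there is $\iota>0$ such that w.h.p. the following holds. If $|\gamma_j|\ge\delta_1$ at the start of a block, there is a number $\pi\ge e^{-d}$, constant on the block, with*
$$\mathbb E\varphi_j^2=(1\pm\varepsilon)\,\pi h^2F_j^2,\qquad\mathbb E[\varphi_jX_j\psi]=(1\pm\varepsilon)\,\pi hF_j\sqrt d$$
*at all regular times of the block at which $S_j\le\sqrt h$.*

*Proof.* Freeze $c,\hat a,Z,P,F_j$ at the start of the block, and take a small $\varepsilon_0>0$. The oracle ranks the numbers $\sigma_lX_l^2$, where $\sigma_l=\gamma_l^2/(Zp_l)$. Let $\bar\sigma_l$ be the initial value of $\sigma_l$ if initially $p_l\ge\sqrt h$, and zero otherwise. At regular times, $\|\sigma-\bar\sigma\|_\infty\le C\iota+o(1)$. Lemma A.1, with sufficient accuracy, gives
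$$\bar\sigma_l\le(1+2\varepsilon_0)\hat a_l\ \text{ for all }l,\qquad\bar\sigma_l\ge(1-2\varepsilon_0)\hat a_l\ \text{ if }|\gamma_l|\ge\delta_1 . \tag{10}$$
The lower bound covers $j$ and the $k$ largest gains.

Let $\pi(\sigma)$ be the probability that $j$ is selected when the $X_l^2$ are independent central $\chi^2_d$ variables, and put $\pi=\pi(\bar\sigma)$. By (10), selection occurs if $X_j^2>(1+5\varepsilon_0)d$ and $X_l^2\le d$ for $l\ne j$. Cramér's theorem gives $\pi\ge e^{-7\varepsilon_0^2d}$ for large $d$. The function $\pi(\cdot)$ is uniformly continuous on bounded sets with $\sigma_j\ge\delta/2$. We may therefore choose $\iota$ so that $\pi(\sigma)=(1\pm\varepsilon_0)\pi$ at regular times.

Let $\Omega$ be the event that $|X_l^2/d-1|\le\sqrt{\varepsilon_0}$ for all $l$. Under both the true and the central law, Gaussian concentration gives $\mathbb E[(1+X_j)\mathbf 1_{\Omega^c}]\le e^{-\varepsilon_0d/20}$ for large $d$. This is negligible relative to $\pi$. As $\varphi_j/h$ is bounded independently of $d$, we may discard $\Omega^c$.

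The likelihood ratio of the true to the central law of $X_l$ is $e^{-\|\bar Y_l\|^2/2}\,\mathbb E_\Theta e^{X_l\|\bar Y_l\|\Theta}$. As $d\to\infty$, the variable $\sqrt d\,\Theta$ is uniformly sub-Gaussian and asymptotically standard normal. On $\Omega$, the ratio thus approaches $\exp(\|\bar Y_l\|^2(X_l^2/d-1)/2)$ uniformly. So $\Omega\cap\{j\in H\}$ has probability $(1+O(\sqrt{\varepsilon_0}))\pi$.

On this event, (3) and (10) give $q_j=(1+O(\sqrt{\varepsilon_0}))\hat a_j/Z$. Up to factors $1+O(\sqrt{\varepsilon_0})$, we therefore have
$$\varphi_j^2=h^2\hat a_j/(ZP_j)=h^2F_j^2,\qquad X_j=\sqrt d .$$
Also $\psi=1+o(1)$, because $\|\bar Y_j\|\le Ch^{1/4}$. Taking $\varepsilon_0$ small enough proves the lemma. ∎

Call a block *good* if it ends before $\zeta$ and contains at most $h^{1/4}B$ irregular times.

**Lemma A.4.** *W.h.p., all but $C_dh^{1/4}N$ of the steps before $\zeta$ lie in good blocks.*

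*Proof.* By Lemma A.1(3), filters with $p_l\ge2\sqrt h$ have $\gamma_l^2/p_l\le C$. At an irregular time, the largest such ratio among the remaining filters exceeds $\iota$. With probability at least $1/C_d$, that filter has the largest gradient and receives $q_l\ge1/k$.

On the other hand, summing the increments of $\min(p_l,3\sqrt h)$ gives
$$\sum_t\kappa_tq_l\mathbf 1_{p_l<2\sqrt h}\le3\sqrt h\,(1+h^2N).$$
Since $N\ge h^{-3}/C_d$, (Az) bounds the number of irregular times after $3t_0$ by $C_d\sqrt h\,N$. Markov's inequality over the blocks proves the claim, as $3t_0+B=o(h^{1/4}N)$. ∎

**Lemma A.5.** *In the setting of Lemma A.3, with $\varepsilon$ small, put $S_*=h\Lambda^3$ and*
$$U_j=\frac{2|\gamma_j|Q_j}{h\sqrt d\,F_j}.$$
*W.h.p., $[e^{-S_j/S_*}U_j]_B=1+O(\varepsilon)$, with an absolute constant, for every good block and every $j$ such that*

- *$|\gamma_j|\ge\delta_1$ at the start of the block,*
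- *$[S_j]_B\le h\Lambda^2$, and*
- *$\lambda|R_j|\le\varepsilon|\gamma_j|$ at all but $h^{1/4}B$ times of the block.*

*Proof.* Drop the index $j$ and let $G(S)=-S_*e^{-S/S_*}$. By (8), $|\Delta S|\le C_d(h^2+h\sqrt S)=o(S_*)$. Hence $|\Delta G|\le C_dh\sqrt{S_*}$ and
$$|\Delta G-G'(S)\Delta S|\le C_dh^2(S+h^2)/S_* .$$
The right side has block average $o(h^2)$. The total change of $G$ over the block is at most $S_*$. By (Az), its martingale part is at most $C_dh\Lambda\sqrt{S_*B}$. Both are $o(h^2B)$, so
$$[G'(S)\,\mathbb E\Delta S]_B=o(h^2).$$

The times that are irregular, violate the bound on $R$, or have $S>\sqrt h$ form a fraction at most $3h^{1/4}$ of the block. They are negligible, because $G'U\le C_d\Lambda^3$ and, by (9), $|G'\,\mathbb E\Delta S|\le C_dh^2\Lambda^3$. At all other times, (9) and Lemma A.3 give
$$\mathbb E\Delta S=\pi h^2F^2\big(1-U+O(\varepsilon)(1+U)\big).$$
Divide by $\pi h^2F^2$ and use $1-1/\Lambda\le[G']_B\le1$. ∎

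For $i\in I$, the exponential weight is $1+o(1)$ by Lemma A.2. On good blocks throughout which $\lambda\|R\|_\infty\le\varepsilon\delta$, we obtain
$$\rho\,[\gamma_iQ_i]_B=(1+O(\varepsilon))\,\theta F_i\qquad(i\in I). \tag{11}$$

#### A.2.4 Vanished filters do not return

Assume that $\mathcal M=\{x:Ax=b,\ \operatorname{supp}x\subseteq I\}$ is non-empty. Let $\gamma^\sharp$ be the projection of $\gamma$ onto $\mathcal M$, and put $V=\frac12\|\gamma-\gamma^\sharp\|^2$. By Lemma A.2,
$$\|R\|\le C\sqrt V+o(1). \tag{12}$$

**Lemma A.6.** *Fix a small $\varepsilon$, then a sufficiently small $v>0$, then a large $d$. W.h.p., if $V\le v$ at some time, then $V\le3v$ from that time until $\zeta$.*

*Proof.* Comparing $\gamma^+$ with the current projection gives
$$\Delta V\le-\rho\langle\gamma-\gamma^\sharp,\nabla_\gamma L+\xi^\parallel\rangle+C\rho^2\Lambda^2 .$$
By Doob's inequality and $\rho^2\Lambda^2N=o(1)$, the noise and the last term contribute $o(1)$, uniformly over time intervals. The loss is convex in $\gamma$ for fixed $u$, so
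$$\langle\gamma-\gamma^\sharp,\nabla_\gamma L\rangle\ge L(\gamma,u)-L(\gamma^\sharp,u)\ge\tfrac12\mathcal E-C\sqrt V\sum_{i\in I}Q_i-Ch^2\Lambda^4, \tag{13}$$
where
$$\mathcal E=\|A(\gamma\circ\alpha)-b\|^2+\sum_{j\notin I}\gamma_j^2Q_j .$$

Consider a good block throughout which $v\le V\le4v$. By (11) and (12), $[Q_i]_B\le Ch\sqrt d$ for $i\in I$. We claim that $[\mathcal E]_B\ge\delta h\sqrt d/4$.

Suppose not. Then $\mathcal E=o(1)$ at some time of the block. At that time $\|A_I\gamma_I-b\|\le C\|\gamma_{I^c}\|+o(1)$. Since $\sqrt V\le C(\|A_I\gamma_I-b\|+\|\gamma_{I^c}\|)$, some $j\notin I$ has $|\gamma_j|\ge\delta_1:=\sqrt v/C$ throughout the block.

The assumed bound on $[\mathcal E]_B$ gives $[S_j]_B\le C_dh$ and $[R_j^2]_B\le C_dh$. By Markov's inequality, Lemma A.5 applies to $j$. As $|\gamma_j|F_j\ge c\ge\delta$, it yields
$$[\gamma_j^2Q_j]_B\ge(1-O(\varepsilon))\,\delta h\sqrt d/2 .$$
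This is a contradiction, and the claim follows.

The average of (13) over such a block is thus at least $h\sqrt d\,(\delta/8-C\sqrt v-o(1))$, which is positive for small $v$. At any step, the drift of $V$ is at most $C\rho h\Lambda^2$. By Lemma A.4, the steps outside good blocks, together with two incomplete blocks, contribute at most $C_d\rho h^{5/4}\Lambda^2N=o(1)$. So $V$ can increase only by $o(1)$ while it stays in $[v,4v]$. Its increments are $o(1)$, so it cannot pass from $v$ to $3v$. ∎

#### A.2.5 Convergence proof

**Proof of Theorem 4.1.** The support of $x$ is constant on finitely many intervals, with left endpoints $0=s_0<s_1<\cdots$. If $T$ is such an endpoint, extend the path slightly by solving (4). We prove (5) by induction over the intervals.

Suppose that (5) holds, for every accuracy, up to each time before $s_j$. Let $T'>s_j$ lie in the interval starting at $s_j$, and let $I$ be the support there. Choose $\delta$ so that $x_i\ge2\delta$ for $i\in I$ and $\|x\|\le1/(2\delta)$ on $[0,T']$. We use the preceding lemmas with horizon $T'$, and take $\varepsilon$ and $v$ as in Lemma A.6. Note that $x(s_j)\in\mathcal M$.

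Choose $s'<s_j$ such that $s_j-s'\le\sqrt v$ and $\|x(s)-x(s_j)\|\le\sqrt v/2$ on $[s',s_j]$. If $j=0$, take $s'=0$. Put $t_1=\lfloor s'/\theta\rfloor$. By the induction hypothesis, w.h.p. $\zeta>t_1$ and $\|\gamma_{t_1}-x(s_j)\|\le\sqrt v$. Lemma A.6 and (12) then give
$$\|\gamma-\gamma^\sharp\|+\|R\|\le C\sqrt v\qquad\text{on }[t_1,\zeta].$$

We have $\Delta\gamma^\sharp=\Pi_I\Delta\gamma$. Moreover $\Pi_IR=0$, and $|(\alpha_i-1)R_i|\le C\sqrt v\,Q_i$ for $i\in I$. Now sum (7), using (11) on good blocks. The noise contributes $o(1)$ by Doob's inequality. The remaining steps contribute $o(1)$ by Lemmas A.2 and A.4. The functions $F_i$, $i\in I$, are Lipschitz on the region considered. Thus, uniformly for $t_1\le t\le\zeta$,
$$\Big\|\gamma_t^\sharp-x(s_j)+\theta\sum_{t'=t_1}^{t-1}\Pi_IF(\gamma_{t'}^\sharp)\Big\|\le C(\varepsilon+\sqrt v).$$

The steps before $s_j/\theta$ contribute at most $C\sqrt v$. Grönwall's inequality gives $\|\gamma_t-x(\theta t)\|\le C(\varepsilon+\sqrt v)$ on $[t_1,\zeta]$. For small $\varepsilon$ and $v$, no bound in (6) can fail, so $\zeta=\lfloor T'/\theta\rfloor$.

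For $i\in I$, Lemma A.2 gives $\|u_i-e\|=o(1)$. For $i\notin I$, both $\gamma_i$ and $x_i$ are $O(\sqrt v)$. This proves (5) up to $T'$ and completes the induction. The statement about the shares follows from Lemma A.1(2), the continuity of $P$, and $\theta t_0=o(1)$. ∎

### A.3 Proof of the filter count

**Proof of Corollary 4.2.** Group the non-zero filters into classes with equal columns. By (4), $\dot x_i$ is the mean of $F$ over the class of $i$, minus $F_i$. Class sums are therefore constant. If $x_i>x_j$ belong to one class, then
$$\frac{\mathrm d}{\mathrm ds}(x_i-x_j)=F_j-F_i\ge0 .$$

Consider a maximal interval of existence with a fixed support $I$ of size at least $k+m$. The differences within classes are monotone and bounded, so $x$ converges at the end of the interval. Only the smallest member of each class can tend to zero. Hence the limit lies in $\mathcal A_k$, and $c$ has a positive limit.

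Suppose that the interval is infinite. Take the largest member $i$ and the smallest member $j$ of a class with at least two members. Then $F_j-F_i$ converges in $[0,\infty]$. Its limit is zero, because $x_i-x_j$ is bounded. The two gains have different limits, so this forces $x_j\ge c$ in the limit.

Thus all members of such classes have $f=1$ in the limit, and there are at least $|I|-m\ge k$ of them. Singleton classes have $f>0$. Since $|I|>k$, we get $\sum_if_i>k$, contradicting (3).

The interval is therefore finite, and its limit has smaller support. The surviving gains in each class are still distinct, so we may restart from the limit. Finitely many restarts prove claim 1.

For $m=1$, each interval removes exactly the smallest gain. Once $k$ gains remain, $c$ equals the smallest of them. Then $F_i=1$ on the support and the path is constant. This proves claim 2.

Finally, $P(x(T))$ is positive exactly on the survivors. Apply Theorem 4.1 with a sufficiently small accuracy $\varepsilon'$. The survivors are then the $k$ filters of largest norm. After deleting any other filters, every $\beta_i$ is still within $\varepsilon'$ of $x_i(T)e$. The latter point has zero loss, so the pruned loss is $O(\varepsilon'^2)$. This proves claim 3. ∎
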